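# PRIVATE DATA IN FINITE MARKOV GAMES WITH UNKNOWN DISTURBANCE LAW: A SHARP INFORMATION THRESHOLD

Claude

*Autonomous unpublished manuscript*

We study zero-sum Markov games $x_{t+1}=F(x_t,a_t,b_t,\xi_t)$ with finitely many states, actions and disturbance values. Player 1 does not know the law $\theta$ of the i.i.d. disturbances, but holds data hidden from an opponent who may know $\theta$. In every such game, for almost every $\theta$, a private sample of size $n$ guarantees the discounted value up to an error exponentially small in $n$. Under a recurrence condition and uniqueness of the optimal mixed actions, we find the threshold for bounded total regret under the average criterion. Let $\kappa(\theta)$ be the largest ratio of the Fisher information disclosed per stage by player 1's optimal action and the public signal to the Fisher information of one disturbance. Let player 1 receive $\rho\ge0$ additional private observations per stage. One strategy has bounded regret wherever $\kappa(\theta)<1+\rho$. For every strategy and almost every $\theta$ with $\kappa(\theta)>1+\rho$, the regret is at least of order $\log T$ along a sequence of horizons $T$. When $\kappa(\theta)>1$, the same number gives the best exponent of the discounted loss, to first order as the discount factor tends to one.

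*Keywords:* Markov games, empirical estimation, Fisher information, discounted and average criteria

*Classification:* 91A15, 91A26, 62B15

## 1. INTRODUCTION

A player who does not know the noise distribution of a stochastic game has to act on estimates. When optimal play is mixed, an estimation error becomes a bias in his randomization, and an informed opponent can profit from it at every stage. It is natural to ask whether this cost can be avoided, and how much data that takes.

We study this question for finite zero-sum games with dynamics

$$x_{t+1}=F(x_t,a_t,b_t,\xi_t),\qquad t=0,1,\dots,\tag{1}$$

where the $\xi_t$ are i.i.d. with unknown law $\theta$. Luque-Vásquez and Minjárez-Sosa [9], working on Borel spaces with unbounded payoffs, replace $\theta$ by the empirical distribution. They obtain average optimal strategies and, in the limit of infinitely many observations, discount optimal ones. They also observe that optimality survives when their random strategies are averaged over the sample.

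Our starting point is that such an average is what the opponent faces when he cannot see the data. The mixed action computed from the data then need not be very accurate. Only its conditional expectation given the public history matters. The difficulty is that every action discloses something about the data, so secrecy is gradually used up. We determine the exact rate at which this happens.

For the discounted criterion, we show that $n$ private observations give a loss of at most $Ce^{-cn}$, in every finite game and for almost every $\theta$, with constants depending on $\theta$ (Theorem 4.4). Our other results require a recurrence condition and uniqueness of the optimal mixed actions. Uniqueness holds almost everywhere for almost every payoff function. Under these conditions, if the optimal randomization varies with $\theta$, a disclosed sample cannot improve on the order $n^{-1/2}$, except on a null set of laws.

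The main result, Theorem 5.1, concerns the average criterion. Player 1 sees $1+\rho$ draws from $\theta$ per stage, counting the disturbance. His optimal action and the public signal disclose the equivalent of $\kappa(\theta)$ draws, in the worst direction of the parameter space. If $\kappa(\theta)<1+\rho$, his total regret can be kept bounded for all time. If $\kappa(\theta)>1+\rho$, this is impossible outside a null set. The case $\rho=0$ is included: seeing the disturbances that the opponent only partly sees can be enough. When $\kappa>1$, a fixed sample of size $n$ pays for about $n/(\kappa-1)$ stages of essentially optimal play. This determines the exponent of the discounted loss as the discount factor tends to one (Theorem 5.2).

Adaptive Markov games were studied earlier in [12, 13], and repeated games with finitely many possible parameters in [17]. Worst-case errors of order $n^{-1/2}$ for discounted games are given in [19]. The closest regret bounds known to us are those of Maiti, Jamieson and Ratliff [10] for matrix games observed with noise. They show that the empirical strategy can lose order $\sqrt T$, and they achieve polylogarithmic regret. Their opponent may see the current mixed action, so secrecy plays no role there.

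Secret randomness as a limited resource, measured by entropy, appears in Neyman and Okada [15] and Gossner and Vieille [7]. Here randomness is free, and the limited resource is secret information about $\theta$. Simulating one unknown law from another is the Bernoulli factory problem [8], used in mechanism design in [4]. For two-valued noise, the bound $Ce^{-cn}$ could also be derived from the fast factories of Nacu and Peres [14]. A ratio of Fisher informations occurs in Mendo's lower bound for a single output [11]. Our threshold requires attaining that ratio over many outputs requested by an adversary. To do so we combine unbiased estimation through imaginary perturbations [18] with the saddle point method [3]. We also use multiplicative weights [5], in the spirit of safe exploitation [6], to stop the opponent from steering the game toward revealing states.

Section 2 describes the model, and Section 3 contains the assumptions and preliminary results. Section 4 treats the discounted game and Section 5 the threshold. Section 6 gives an example and discusses the hypotheses.

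**Notation.** We write $|\cdot|$ for the Euclidean norm, $\mathbf e_a$ for a unit vector, $\succeq$ for the order on symmetric matrices, and $\mathrm{KL}$ for relative entropy. A scalar in a matrix inequality stands for that multiple of the identity. Matrices $D(a,b)$ are extended bilinearly to vectors. The positive constants $C,c$ may change from line to line. They never depend on the sample size, the horizon or the opponent's strategy.

## 2. THE GAME MODEL

The state space $X$, the action sets $A(x),B(x)$ and the disturbance space $S=\{0,\dots,d\}$, $d\ge1$, are finite. Let $\mathbb K$ be the set of admissible triples $(x,a,b)$. The maps $F:\mathbb K\times S\to X$ and $r:\mathbb K\times S\to\mathbb R$ are known. At stage $t$ the players choose $a_t,b_t$ simultaneously, player 2 pays $r_t=r(x_t,a_t,b_t,\xi_t)$ to player 1, and the state moves according to (1).

The law $\theta$ belongs to the set $\Theta$ of laws with full support on $S$. We identify $\theta$ with the vector $\eta\in\mathbb R^d$ given by $\eta_s=\log(\theta(s)/\theta(0))$. Distances, derivatives and Lebesgue measure refer to $\eta$. Vectors with $d$ coordinates are given a zeroth coordinate equal to $0$. For nonempty $Z\subset S$ put

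$$\psi_Z(\eta):=\log\sum_{s\in Z}e^{\eta_s},\qquad\text{so that}\qquad \log\theta(Z)=\psi_Z(\eta)-\psi_S(\eta).\tag{2}$$

**Information.** For each $(x,a,b)\in\mathbb K$ we are given a partition $\mathcal P(x,a,b)$ of $S$, on whose cells $F(x,a,b,\cdot)$ is constant. After stage $t$, the actions and the cell $Z_t$ containing $\xi_t$ are announced. The *public history* is

$$h_t=(x_0,a_0,b_0,Z_0,\dots,x_t).$$

Partitions into singletons give publicly observed disturbances, as in [9]. The coarsest admissible partitions disclose only the next state.

Player 1 observes $h_t$ and $\xi_0,\dots,\xi_{t-1}$. He also observes the first $m_t$ terms of an independent i.i.d. sequence with law $\theta$, called the *private sample*. We consider $m_t\equiv n$ and $m_t=\lfloor\rho t\rfloor$. A strategy $\pi^1$ selects a mixed action from this information and does not depend on $\theta$. A strategy $\pi^2$ selects a mixed action from $h_t$.

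Given $\pi^1$, define the *averaged strategy*

$$\hat\varphi^\eta_t(a):=P(a_t=a\mid h_t).$$

The probability of $h_t$, or of $(h_t,a_t)$, is the product of player 2's action probabilities and a polynomial in $\theta$ with nonnegative coefficients that does not involve $\pi^2$. Hence $\hat\varphi_t^\eta$ does not depend on $\pi^2$, it is continuous in $\eta$, and its domain and support do not depend on $\eta$. Given $h_t$, the actions $a_t,b_t$ are independent, and $Z_t$ is then drawn according to $\theta$.

**Optimality criteria.** Let $V_\alpha^\theta$ be the $\alpha$-discounted value when $\theta$ is known. The *loss* of $\pi^1$ is

$$\mathcal L_\alpha(\theta,\pi^1):=\max_x\sup_{\pi^2}\Big\{V_\alpha^\theta(x)-E_x\sum_{t\ge0}\alpha^tr_t\Big\}.\tag{3}$$

Under Assumption 3.1 below, the average value is a constant $j^\theta$. The *regret* is

$$\mathcal R_T(\theta,\pi^1):=\max_x\sup_{\pi^2}\Big\{Tj^\theta-E_x\sum_{t<T}r_t\Big\}.\tag{4}$$

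Because of the suprema, player 2 effectively knows both $\theta$ and $\pi^1$. If $\mathcal R_T=o(T)$, then $\pi^1$ is average optimal.

## 3. ASSUMPTIONS AND PRELIMINARY RESULTS

The following condition does not depend on $\theta\in\Theta$. It is in force throughout this section.

**Assumption 3.1.** Some state $x^\circ$ is accessible from every state under every pair of pure stationary strategies.

For $(\alpha,\theta)\in(0,1]\times\Theta$, the *optimality equation* asks for a number $j$ and a function $\phi$ with $\phi(x^\circ)=0$ such that every matrix game

$$D_x(a,b):=j+\phi(x)-\sum_s\theta(s)\big[r(x,a,b,s)+\alpha\phi(F(x,a,b,s))\big]\tag{5}$$

has value zero. In $D_x$, player 1 is the minimizer.

**Lemma 3.2.** The optimality equation has a unique solution, which is continuous in $(\alpha,\theta)$.

P r o o f. For $\alpha<1$, Shapley's theorem [16] gives the unique solution $j=(1-\alpha)V^\theta_\alpha(x^\circ)$, $\phi=V^\theta_\alpha-V^\theta_\alpha(x^\circ)$.

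Start from $\{x^\circ\}$, and repeatedly add the states from which every action pair enters the current set with positive probability. By Assumption 3.1 this exhausts $X$. So the mean hitting time of $x^\circ$ is bounded, uniformly in the strategies and locally uniformly in $\theta$. Since $|j|\le\|r\|_\infty$ and

$$|\phi(x)|\le2\|r\|_\infty+\max_{a,b}\sum_s\theta(s)|\phi(F(x,a,b,s))|,$$

the solutions are bounded, uniformly in $\alpha$ and locally uniformly in $\theta$. A limit point as $\alpha\uparrow1$ solves the equation for $\alpha=1$.

For two solutions with $\alpha=1$, the difference $\Delta=\phi-\phi'$ satisfies

$$j-j'+\Delta(x)\le\max_{a,b}\sum_s\theta(s)\Delta(F(x,a,b,s)).$$

At a maximizer of $\Delta$ this gives $j\le j'$, so $j=j'$ by symmetry. The set of maximizers is then closed under some pure stationary pair, and therefore contains $x^\circ$. Thus $\Delta\le0$, and $\Delta=0$ by symmetry. Continuity follows from uniqueness and local boundedness. □

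Write $D_t:=D_{x_t}(a_t,b_t)$. Telescoping gives, for $\alpha<1$ and $\alpha=1$ respectively,

$$V^\theta_\alpha(x)-E_x\sum_t\alpha^tr_t=E_x\sum_t\alpha^tD_t,\qquad Tj-E_x\sum_{t<T}r_t=E_x\sum_{t<T}D_t+E_x\phi(x_T)-\phi(x).\tag{6}$$

In particular $j=j^\theta$ when $\alpha=1$.

**Definition 3.3.** The pair $(\alpha,\theta)$ is *regular* if every $D_x$ has a unique saddle point $(p_x,q_x)$ in mixed actions. We denote the supports by $A_*(x),B_*(x)$, and put $\Theta_\alpha:=\{\theta:(\alpha,\theta)\text{ is regular}\}$.

**Lemma 3.4.** Every regular pair has a neighborhood of regular pairs on which the supports are constant, $(j,\phi,p,q)$ is analytic, and the following hold uniformly.

**(a)** $D_x(p_x,b)=0=D_x(a,q_x)$ for $a\in A_*(x)$ and $b\in B_*(x)$. For some $g_0>0$,

$$D_x(p_x,b)\le-g_0\quad(b\notin B_*(x)),\qquad D_x(a,q_x)\ge g_0\quad(a\notin A_*(x)).\tag{7}$$

**(b)** For every $v\in\mathbb R^{A(x)}$ with coordinate sum zero,

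$$|v|\le C\Big(\max_{b,b'\in B_*(x)}|D_x(v,b)-D_x(v,b')|+\sum_{a\notin A_*(x)}|v_a|\Big).\tag{8}$$

The same holds with the players exchanged.

**(c)** To each mixed action $\varphi$ of player 1 one can assign a reply $\tilde q^\eta_x(\varphi)$, supported on $B_*(x)$ and bounded away from zero there. It is Lipschitz in $(\eta,\varphi)$, equals $q_x$ when $\varphi=p_x$, and

$$D_x(\varphi,\tilde q_x^\eta(\varphi))\ge c|\varphi-p_x|^2.\qquad\text{Also,}\quad\max_bD_x(\varphi,b)\ge c|\varphi-p_x|.\tag{9}$$

P r o o f. Every matrix game has a strictly complementary saddle point [2]. This gives (a) at the given pair. If the right side of (8) vanishes, then $v$ is supported on $A_*(x)$ and $D_x(v,b)=D_x(v,q_x)=0$ on $B_*(x)$. So $p_x+\varepsilon v$ is optimal for small $\varepsilon$, and $v=0$. This proves (b) at that pair.

Consequently the supports have equal size, and the linear equalizing systems for $p_x,q_x$ are nonsingular. Nearby matrices therefore have unique saddle points with the same supports, rational in the entries. The differential of the value is $p_x\otimes q_x$.

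Let $Q$ be the transition matrix under $(p,q)$. By Assumption 3.1 it has a single recurrent class. The derivative of the optimality equation in $(j,\phi)$ is the map $(j',\phi')\mapsto j'+\phi'-\alpha Q\phi'$, which is invertible on $\{\phi'(x^\circ)=0\}$. The analytic implicit function theorem and Lemma 3.2 give analyticity. Statements (a) and (b) persist by continuity.

For (c), let $y$ be the restriction of $D_x(\varphi,\cdot)$ to $B_*(x)$, minus its arithmetic mean. Set $\tilde q_x^\eta(\varphi)=q_x+c_1y$ with $c_1>0$ small. Then

$$D_x(\varphi,\tilde q_x^\eta(\varphi))\ge g_0\,\varphi(A(x)\setminus A_*(x))+c_1|y|^2.$$

Now apply (8) to $v=\varphi-p_x$. For the second inequality in (9), use $y/|y|$ in place of $y$ when $y\ne0$. □

**Remark 3.5.** (Genericity) Fix $F,\alpha,\theta$. Matrix games with a unique saddle point form a dense semialgebraic set [2]. Adding a constant to a matrix preserves its saddle points. So the families $(D_x)$ with all values zero and some nonunique saddle point have dimension at most $|\mathbb K|-|X|-1$. The pair $(j,\phi)$ has $|X|$ free coordinates. By (5), the irregular mean payoffs therefore form a null set. By Fubini's theorem, for each $\alpha$ and almost every $r$, the set $\Theta_\alpha$ has full measure.

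**The information ratio.** At a regular pair, let $\mu$ be the invariant law of $Q$, and put

$$\omega(x,a,b,Z):=\mu(x)p_x(a)q_x(b)\theta(Z),\qquad Z\in\mathcal P(x,a,b).$$

The Fisher information of one disturbance is $I:=\nabla^2\psi_S\succ0$. Those of player 1's action and of the announced cell are

$$J:=\sum\omega\,\nabla\log p_x(a)\,\nabla\log p_x(a)^{\top},\qquad K:=\sum\omega\,\nabla\log\theta(Z)\,\nabla\log\theta(Z)^{\top},\tag{10}$$

where the sums run over the support of $\omega$. Define

$$\kappa_\alpha(\theta):=\max_{u\ne0}\frac{u^\top(J+K)u}{u^\top Iu}.\tag{11}$$

This number is continuous on the set of regular pairs and does not depend on the parametrization. For public disturbances, $K=I$. Differentiating $\sum_ap_x(a)=1$ and $\sum_Z\theta(Z)=1$ twice, and using (2), we get

$$\sum\omega\,\nabla^2\log p_x(a)=-J,\qquad\sum\omega\,\nabla^2\psi_Z=I-K.\tag{12}$$

From now on, a bar marks objects belonging to a fixed reference pair $(\bar\alpha,\bar\eta)$.

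**Lemma 3.6.** Let $(\bar\alpha,\bar\eta)$ be regular, and let the game be played under $\eta$ with arbitrary strategies. For an interval $W$ of stages, let $n_W(x,a,b,Z)$ count the occurrences of $(x,a,b,Z)$, and put $Y_W(x):=\sum_{t\in W}1_{\{x_t=x\}}(\mathbf e_{b_t}-\bar q_x)$. Then

$$\big|n_W-|W|\bar\omega\big|\le C\Big(1+\max_x|Y_W(x)|+\sum_{t\in W}|\hat\varphi^\eta_t-\bar p_{x_t}|+|W||\eta-\bar\eta|+|M_W|\Big).\tag{13}$$

Here $M_W$ is a sum over $W$ of martingale differences with coordinates in $[-1,1]$, and $C$ depends only on the game and the reference pair.

P r o o f. Take the differences $1_{\{x_t=x,b_t=b\}}\big(1_{\{a_t=a,Z_t=Z\}}-\hat\varphi^\eta_t(a)\theta(Z)\big)$. Let $\Delta$ be the expression in parentheses in (13), and let $n(x)$ count the visits to $x$. Then

$$n_W(x,a,b,Z)=n(x)\bar p_x(a)\bar q_x(b)\bar\theta(Z)+O(\Delta).$$

Since $(x_t,a_t,b_t,Z_t)$ determines $x_{t+1}$, we get $n=n\bar Q+O(\Delta)$. The map $v\mapsto(v-v\bar Q,\sum_xv(x))$ is injective, so $n=|W|\bar\mu+O(\Delta)$. □

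**Lemma 3.7.** Let $U\subset\mathbb R^d$ be a ball, let $v_i\to0$, and let $g_i\ge0$ be Borel functions on $U$. Suppose that, for large $i$, $g_i(\eta)+g_i(\eta+v_i)\ge c_0$ whenever both points lie in $U$. Then, almost everywhere in $U$,

$$\limsup_i g_i\ \ge\ \limsup_N\frac1N\sum_{i\le N}g_i\ \ge\ \frac{c_0}2.$$

P r o o f. For every Borel set $O\subset U$ and large $i$,

$$2\int_Og_i\ge c_0\operatorname{Leb}(O\cap(O-v_i))\longrightarrow c_0\operatorname{Leb}(O).$$

If the conclusion failed, there would be $c'<c_0/2$, $N_0$ and a set $O$ of positive measure on which all averages with $N\ge N_0$ are at most $c'$. Integrating over $O$ gives a contradiction. □

## 4. THE DISCOUNTED GAME WITH A PRIVATE SAMPLE

**The estimation process.** We estimate the probability that an informed player would assign to a whole sequence of actions. The estimates must be almost unbiased, positive, and consistent as the sequence grows. The next lemma provides them. The construction does not use Assumption 3.1.

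Fix $\bar\eta\in\mathbb R^d$, $R\in(0,1]$ and $\Lambda,\delta>0$. Let $\mathbb D:=\{z\in\mathbb C^d:|z-\bar\eta|<R\}$. The functions $\psi_Z$ are holomorphic and bounded on $\mathbb D$.

A *stock* is a publicly known list of nonempty sets $Z^1,\dots,Z^m\subset S$, together with independent draws from the laws $\theta(\cdot\mid Z^i)$, known only to player 1. Let $N\in\mathbb Z^d$ count how often each of $1,\dots,d$ is drawn, and let $\Psi:=\sum_i\psi_{Z^i}$. Then

$$P(N=k)=w(k)e^{k\cdot\eta-\Psi(\eta)},\qquad\text{where}\quad e^{\Psi(z)}=\sum_kw(k)e^{k\cdot z}.\tag{14}$$

Let $\mathcal H_n$ be the class of holomorphic functions $f$ on $\mathbb D$ that are real at real points and satisfy $|f|\le\Lambda n$ and $\nabla^2f(\bar\eta)\succeq\delta n$. Put

$$\mathcal N_f(\sigma):=\{k\in\mathbb Z^d:|k-\nabla f(\bar\eta)|\le\sigma n\}.$$

**Lemma 4.1.** There are $\sigma,R_0,C,c>0$ and a smooth cutoff $\chi$, depending only on $d,R,\Lambda,\delta$, such that the numbers

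$$\Gamma_f(k):=(2\pi)^{-d}\int_{\mathbb R^d}\chi(u)\exp\{f(\bar\eta+\mathrm iu)-k\cdot(\bar\eta+\mathrm iu)\}\,\mathrm du\tag{15}$$

have the following properties, for all large $n$, all $f\in\mathcal H_n$ and all $|\eta-\bar\eta|\le R_0$.

**(a)** $\Gamma_f(k)>0$ for $k\in\mathcal N_f(2\sigma)$.

**(b)** The sum of $\Gamma_f(k)e^{k\cdot\eta-f(\eta)}$ over $\mathcal N_f(2\sigma)\setminus\mathcal N_f(\sigma)$ is at most $Ce^{-cn}$.

**(c)** The same sum over $\mathcal N_f(2\sigma)$ is at most $1+Ce^{-cn}$.

**(d)** If $f=\Psi$ comes from a stock, then $w(k)\le(1+Ce^{-cn})\Gamma_\Psi(k)$ on $\mathcal N_\Psi(2\sigma)$.

P r o o f. By Cauchy's estimates, the derivatives of $f$ of any fixed order are $O(n)$ on $|z-\bar\eta|\le R/2$. Let $Ln$ bound the norm of the Hessian there, with $L\ge\delta$. Choose $R_1\le R/6$ so that $\operatorname{Re}\nabla^2f\succeq\delta n/2$ on $|z-\bar\eta|\le3R_1$. For real $y,u$ with $|y-\bar\eta|\le R_1$ and $|u|\le2R_1$, Taylor's formula gives

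$$\operatorname{Re}f(y+\mathrm iu)\le f(y)-\delta n|u|^2/4.\tag{16}$$

Let $\chi$ be even, with values in $[0,1]$, equal to $1$ for $|u|\le R_1$ and to $0$ for $|u|\ge2R_1$. Put $g_k(z):=f(z)-k\cdot z$, and let $\Gamma(k;y)$ be (15) with $y$ in place of $\bar\eta$. It is real, by the symmetry $u\mapsto-u$.

Since $\nabla_ye^{g_k(y+\mathrm iu)}=-\mathrm i\nabla_ue^{g_k(y+\mathrm iu)}$, integration by parts moves a derivative in $y$ onto $\chi$. So (16) yields, with $c_1:=\delta R_1^2/4$,

$$|\Gamma(k;y)|\le Ce^{g_k(y)},\qquad|\nabla_y\Gamma(k;y)|\le Ce^{g_k(y)-c_1n}\tag{17}$$

for all $k$ and all $|y-\bar\eta|\le R_1$.

Let $\mathbb B$ be the closed real ball of radius $10\sigma/\delta$ about $\bar\eta$. For $k\in\mathcal N_f(2\sigma)$ we have $|\nabla g_k(\bar\eta)|\le2\sigma n$, so the oscillation of $g_k$ on $\mathbb B$ is $O(\sigma^2n)$. Choose $\sigma$ so that $10\sigma/\delta\le R_1$ and this oscillation is at most $c_1n/2$. Put $R_0:=\sigma/(2L)$. The ball of radius $2R_0$ about $\bar\eta$ lies in $\mathbb B$.

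By strong convexity, $g_k$ is larger on the boundary of $\mathbb B$ than at its centre. Thus $g_k$ has an interior minimizer $y_k$, and $\nabla f(y_k)=k$. By (17),

$$|\Gamma(k;y)-\Gamma(k;y')|\le Ce^{g_k(y_k)-c_1n/2},\qquad y,y'\in\mathbb B,\quad k\in\mathcal N_f(2\sigma).\tag{18}$$

(a) Substitute $u=v/\sqrt n$ in $\Gamma(k;y_k)$. We have

$$g_k(y_k+\mathrm iv/\sqrt n)-g_k(y_k)=-\frac1{2n}v^\top\nabla^2f(y_k)v+O(|v|^3/\sqrt n),$$

and by (16) the real part is at most $-\delta|v|^2/4$. Dominated convergence and (18) give, uniformly in $f$ and $k$,

$$\Gamma_f(k)=(1+o(1))\,(2\pi)^{-d/2}\big(\det\nabla^2f(y_k)\big)^{-1/2}e^{g_k(y_k)}.\tag{19}$$

This is positive and of order $n^{-d/2}e^{g_k(y_k)}$.

(b) If $k\in\mathcal N_f(2\sigma)\setminus\mathcal N_f(\sigma)$, then $|y_k-\bar\eta|>\sigma/L=2R_0$, so $|y_k-\eta|\ge R_0$. Hence $g_k(\eta)-g_k(y_k)\ge\delta nR_0^2/4$. Now use (19) and the fact that there are $O(n^d)$ such $k$.

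(c) By (18) we may replace the summands by $\beta_k:=\Gamma(k;\eta)e^{-g_k(\eta)}$. These are the Fourier coefficients on $[-\pi,\pi]^d$ of the smooth function $\chi(u)e^{f(\eta+\mathrm iu)-f(\eta)}$. Hence $\sum_{k\in\mathbb Z^d}\beta_k=1$. The derivatives of order $l$ of that function are $O(n^l)$, so

$$|\beta_k|\le Cn^{2d+2}(1+|k|)^{-2d-2}.$$

Let $k\notin\mathcal N_f(2\sigma)$, and let $v$ be the unit vector in the direction of $k-\nabla f(\bar\eta)$. On the segment from $\eta$ to $\eta+R_0v$, the slope of $g_k$ is at most $2R_0Ln-2\sigma n=-\sigma n$. Applying (17) along this segment gives

$$|\beta_k|\le C(e^{-\sigma R_0n}+e^{-c_1n}).$$

Taking the geometric mean of the two bounds, we obtain $\sum_{k\notin\mathcal N_f(2\sigma)}|\beta_k|\le Ce^{-cn}$. This proves (c).

(d) The function $e^\Psi$ is entire, and (14) gives

$$w(k)=(2\pi)^{-d}\int_{[-\pi,\pi]^d}e^{g_k(y_k+\mathrm iu)}\,\mathrm du.$$

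For $u$ in this cube put $v_s:=|u_s|$. Then $\cos(u_s-u_{s'})\le\cos(v_s-v_{s'})\le1-(v_s-v_{s'})^2/5$. Average over two independent draws $s,s'$ from the law with parameter $y_k$ conditioned on $Z$. This gives

$$\Big|\sum_{s\in Z}e^{(y_k+\mathrm iu)_s}\Big|^2e^{-2\psi_Z(y_k)}\le1-\tfrac25\,v^\top\nabla^2\psi_Z(y_k)v.$$

Multiplying over the stock, we get $|e^{g_k(y_k+\mathrm iu)}|\le e^{g_k(y_k)-\delta n|u|^2/10}$. Therefore $|w(k)-\Gamma(k;y_k)|\le e^{g_k(y_k)-cn}$. Now (18) and (19) prove (d). □

Consider next a game of $n$ stages, in which player 1 has a stock of size at most $\Lambda n$, independent of the disturbances of these stages. A *target* assigns to each public history $h$ a set $A_h$ of admissible actions and functions $\ell_{h,a}$, $a\in A_h$. These are holomorphic on $\mathbb D$, real at real points, bounded by $\Lambda$, and satisfy $\sum_ae^{\ell_{h,a}}=1$. Put

$$f_t:=\Psi+\sum_{i<t}\ell_{h_i,a_i},\qquad\nu:=\min\big(\{t:\nabla^2f_t(\bar\eta)\not\succeq2\delta n\}\cup\{n\}\big).$$

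The Hessian of $f_t$ measures the information still undisclosed, and $\nu$ is a public stopping time. Fix a *default* rule that depends only on the public history. The *ideal strategy* plays $a$ with probability $e^{\ell_{h_t,a}(\eta)}$ for $t<\nu$, and follows the default afterwards. It requires knowledge of $\eta$.

**Proposition 4.2.** There are $R_0,C,c>0$, depending only on $\bar\eta,R,\Lambda,\delta$, and a strategy using only the stock and the public history, with the following property. For $|\eta-\bar\eta|\le R_0$, every initial state and every $\pi^2$, the law $P$ of $h_n$ is within $Ce^{-cn}$, in total variation, of its law $P^*$ under the ideal strategy.

P r o o f. We may assume that $n$ is large and $\nu\ge1$. One step changes the derivatives of $f_t$ at $\bar\eta$ by $O(1)$. So, after enlarging the constant $\Lambda$ in the definition of $\mathcal H_n$, for $t<\nu$ both $f_t$ and every possible $f_{t+1}$ belong to $\mathcal H_n$. Moreover $\mathcal N_{f_t}(\sigma)\subset\mathcal N_{f_{t+1}}(2\sigma)$.

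As long as $t<\nu$ and $N\in\mathcal N_{f_t}(\sigma)$, player 1 chooses $a\in A_{h_t}$ with probability

$$\frac{\Gamma_{f_t+\ell_{h_t,a}}(N)}{\Gamma_{f_t}(N)}.\tag{20}$$

As soon as either condition fails, he switches permanently to the default. The numbers (20) are positive by Lemma 4.1(a). They sum to one because $\Gamma_f$ is linear in $e^f$.

Let $\nu'$ be the first $t\le\nu$ with $N\notin\mathcal N_{f_t}(\sigma)$, and let $\nu'=\infty$ if there is none. The mean $EN=\nabla\Psi(\eta)$ is within $\sigma n/2$ of $\nabla\Psi(\bar\eta)$. So Hoeffding's inequality gives $P(\nu'=0)\le Ce^{-cn}$.

Let $h$ be a history of length $t$ with $1\le t\le\nu$, and let $k\in\mathcal N_{f_i}(\sigma)$ for all $i<t$. The product of the probabilities (20) along $h$ telescopes. The factors for player 2's actions and for the cells are the same under $P$ and $P^*$. Hence (14) gives

$$P(h_t=h,N=k)=P^*(h_t=h)\,\frac{w(k)}{\Gamma_\Psi(k)}\,\Gamma_{f_t}(k)e^{k\cdot\eta-f_t(\eta)}.\tag{21}$$

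Summing (21) and using Lemma 4.1(b),(d), we get $P(\nu'=t)\le Ce^{-cn}$ for each $t\le n$. Using (c),(d) instead, we get

$$P(h_\nu=h,\ \nu'=\infty)\le(1+Ce^{-cn})P^*(h_\nu=h).$$

From time $\nu$ on, both strategies follow the default. Thus $P(\mathcal A)\le P^*(\mathcal A)+Ce^{-cn}$ for every set $\mathcal A$ of public histories. □

**Remark 4.3.** (Localization) Let $\zeta$ be the empirical law of $m$ draws from $\theta\in\Theta$. By Hoeffding's inequality, with constants depending on $\theta$,

$$P(\zeta\notin\Theta\ \text{ or }\ |\zeta-\eta|>\varepsilon)\le Ce^{-cm\varepsilon^2},\qquad0<\varepsilon\le1.\tag{22}$$

Suppose every point of an open set $\mathcal U\subset\Theta$ is the centre of a given open ball. Choose countably many of these balls $U_1,U_2,\dots$ so that the concentric balls $U_i'$ of half the radius cover $\mathcal U$. Select the first $i$ with $\zeta\in U_i'$. If $\theta\in U'_{i_0}$, then by (22), outside an event of probability $Ce^{-cm}$, the selected index exists, is at most $i_0$, and satisfies $\theta\in U_i$.

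We can now state the result for a fixed discount factor.

**Theorem 4.4.** Let $\alpha\in(0,1)$ and $m_t\equiv n$.

**(a)** In every game of Section 2 there are strategies $\pi^{1,n}$ and an open set $\mathcal U\subset\Theta$ of full measure such that

$$\mathcal L_\alpha(\theta,\pi^{1,n})\le C(\theta)e^{-c(\theta)n},\qquad\theta\in\mathcal U,\ n\ge1,$$

with $c(\theta)>0$. Neither Assumption 3.1 nor regularity is needed.

**(b)** Suppose Assumption 3.1 holds and the sample is also shown to player 2. Then, for any strategies $\pi^{1,n}$ and almost every $\theta\in\Theta_\alpha$ with $J\ne0$,

$$\limsup_n\sqrt n\,\mathcal L_\alpha(\theta,\pi^{1,n})>0.$$

P r o o f. (a) Consider the pairs $(\theta,p)$ such that, for every $x$, the mixed action $p_x$ is optimal in the matrix game of Shapley's equation. They form a semialgebraic set with nonempty sections. Such a set has a semialgebraic selection, and semialgebraic functions are analytic outside a closed set of lower dimension [1]. So there is an optimal stationary strategy $p^\theta$ that is analytic, with locally constant supports, on an open set $\mathcal U$ of full measure.

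Fix $\bar\eta\in\mathcal U$. The holomorphic extensions of $\log p_x^\theta(a)$, for $a$ in the support, form a target. Use a stock of $\lfloor n/2\rfloor$ private observations, so that all $Z^i=S$, and a horizon of $l=\lfloor n/M\rfloor$ stages. For a large constant $M$ and all $t\le l$,

$$\nabla^2f_t(\bar\eta)\succeq\lfloor n/2\rfloor\bar I-Cl\succeq2l.$$

Apply Proposition 4.2 with horizon $l$ and $\delta=1$. The ideal strategy follows $p^\theta$ for all $l$ stages. So the actual strategy, continued arbitrarily, loses at most $C(e^{-cl}+\alpha^l)$ on a ball about $\bar\eta$. Use the other half of the sample to select the ball, as in Remark 4.3.

(b) Near a regular point with $J\ne0$, some $p_x$ has a nonzero derivative in some direction $u$. Start the game at $x$, and let $\varphi$ be player 1's first mixed action, a function of the sample. Player 2 can reply optimally to $\varphi$ in $D_x$ and then follow $q$. By (6) and (9), the loss is at least $cE_\eta|\varphi-p_x^\eta|$.

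Let $\eta'=\eta+\beta u/\sqrt n$, with $\beta>0$ so small that the two sample laws are within $1/2$ in total variation. Then

$$E_\eta|\varphi-p^\eta_x|+E_{\eta'}|\varphi-p_x^{\eta'}|\ge\tfrac12|p^\eta_x-p^{\eta'}_x|\ge c/\sqrt n.$$

Lemma 3.7 and a countable covering finish the proof. □

## 5. THE INFORMATION THRESHOLD UNDER THE AVERAGE CRITERION

The proof of Theorem 4.4 spends observations freely. Over an infinite horizon they can be spent only as fast as they arrive. Our main result identifies the rate that is needed.

**Theorem 5.1.** Suppose that Assumption 3.1 holds and $m_t=\lfloor\rho t\rfloor$, where $\rho\ge0$.

**(a)** There is a strategy $\pi^1$ that is average optimal for every $\theta\in\Theta$ and satisfies

$$\sup_T\mathcal R_T(\theta,\pi^1)<\infty\qquad\text{for every }\theta\in\Theta_1\text{ with }\kappa_1(\theta)<1+\rho.$$

**(b)** For every strategy $\pi^1$,

$$\limsup_{T\to\infty}\frac{\mathcal R_T(\theta,\pi^1)}{\log T}>0\qquad\text{for almost every }\theta\in\Theta_1\text{ with }\kappa_1(\theta)>1+\rho.$$

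The same ratio governs the discounted game as the discount factor tends to one.

**Theorem 5.2.** Suppose that Assumption 3.1 holds and $m_t\equiv n$.

**(a)** For each $\varepsilon\in(0,1)$ there are strategies $\pi^{1,n,\alpha}$ with the following property. For every $\theta\in\Theta_1$ with $\kappa_1(\theta)>1$, and all $\alpha<1$ sufficiently close to $1$,

$$\limsup_n\frac1n\log\mathcal L_\alpha(\theta,\pi^{1,n,\alpha})\le(1-\varepsilon)\frac{\log\alpha}{\kappa_1(\theta)-1}.$$

**(b)** For every $\alpha\in(0,1)$, any strategies $\pi^{1,n}$, and almost every $\theta\in\Theta_\alpha$ with $\kappa_\alpha(\theta)>1$,

$$\limsup_n\frac1n\log\mathcal L_\alpha(\theta,\pi^{1,n})\ge\frac{\log\alpha}{\kappa_\alpha(\theta)-1}.$$

Since $\kappa_\alpha\to\kappa_1$ on $\Theta_1$, the two exponents agree to first order as $\alpha\uparrow1$ and $\varepsilon\downarrow0$. Both theorems rest on the next two propositions, in which Assumption 3.1 is in force.

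### 5.1. A local strategy

**Proposition 5.3.** Let $(\bar\alpha,\bar\eta)$ be regular, let $\rho\ge0$, and suppose $\kappa_{\bar\alpha}(\bar\theta)<1+\rho$. There are $R_*,C,c>0$ with the following property.

Let $\alpha\in(0,1]$ and $\zeta$ be within $R_*$ of $\bar\alpha$ and $\bar\eta$, and let $n\ge1$. There is a strategy that plays in blocks of $n$ stages and uses $\lfloor\rho n\rfloor$ new private observations at the start of each block after the first. For all $|\eta-\bar\eta|<R_*$, all initial states, all $\pi^2$ and all $T$, it satisfies

$$E\sum_{t<T}D_t\le Cn|\zeta-\eta|+CTe^{-cn},\tag{23}$$

where $D$ corresponds to $(\alpha,\eta)$. If $\lceil(1+\rho)n\rceil$ private observations are supplied for the first block, the term $Cn|\zeta-\eta|$ can be omitted.

P r o o f. Choose $\delta>0$ with

$$(1+\rho)\bar I-\bar K-\bar J\succeq4\delta.\tag{24}$$

We then choose small constants $\varepsilon$, $\lambda$ and $R_*\le\varepsilon$, in this order. We may assume that $n$ is large. Throughout, $p^\eta$ and $p^\zeta$ refer to the discount factor $\alpha$. In Steps 1–3 we consider one block and number its stages $0,\dots,n-1$.

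*Step 1: making atypical play costly for player 2.* For each triple $k=(x,a,a')$ with $a,a'\in A_*(x)$, put

$$g_t(k):=1_{\{x_t=x\}}\big(\bar D_x(a,b_t)-\bar D_x(a',b_t)\big),\qquad G_t(k):=\sum_{i<t}g_i(k).$$

Let $\tau$ be the first $t\le n$ at which

$$\max_kG_t(k)\ge\varepsilon n\qquad\text{or}\qquad\#\{i<t:b_i\notin B_*(x_i)\}\ge\varepsilon n,$$

and let $\tau=\infty$ if there is none. Define

$$u_t(k):=e^{\lambda(G_t(k)-\varepsilon(n+t)/4)},\qquad w_t(k):=\frac{u_t(k)}{1+\sum_{k'}u_t(k')},\qquad\Phi_t:=\frac1\lambda\log\Big(1+\sum_ku_t(k)\Big).$$

The *correction* is

$$v_t:=\varepsilon1_{\{t<\tau\}}\sum_{a,a'\in A_*(x_t)}w_t(x_t,a,a')(\mathbf e_{a'}-\mathbf e_a).$$

It depends only on the public history. Its coordinates sum to zero and have modulus at most $\varepsilon$.

Use $\log(1+y)\le y$ and $e^y-1\le y+y^2$ for $|y|\le1$. For small $\lambda$ they give

$$\Phi_{t+1}-\Phi_t\le\sum_kw_t(k)\big(g_t(k)-\varepsilon/8\big).$$

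For small $R_*$, the entries of $D-\bar D$ have modulus at most $\varepsilon/16$. Hence, for $t<\tau$,

$$D_{x_t}(v_t,b_t)\le-\varepsilon\sum_kw_t(k)\big(g_t(k)-\varepsilon/8\big)\le-\varepsilon(\Phi_{t+1}-\Phi_t).$$

Moreover $\Phi_0\le Ce^{-cn}$ and $\Phi_t\ge\max\{0,\max_kG_t(k)-\varepsilon n/2\}$. Put $2\gamma:=\min\{\varepsilon^2/2,\ g_0\varepsilon\}$. By Lemma 3.4(a), along every history and for every $T\le n$,

$$\sum_{t<T}D_{x_t}(p^\eta_{x_t}+v_t,b_t)\le Ce^{-cn}-2\gamma n1_{\{\tau\le T\}}.\tag{25}$$

*Step 2: the strategy.* The stock of a block consists of the disturbances of the preceding block, with their announced cells, and of the new private observations, with $Z^i=S$. Call a stock *adequate* if

$$\nabla^2\Psi(\bar\eta)\succeq n(\bar J+3\delta).$$

Adequacy is determined by the public history. The first stock is empty unless observations are supplied. In the latter case it is adequate by (24).

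The default rule is $p^\zeta_{x_t}+v_t$. With an inadequate stock, player 1 follows it throughout the block. With an adequate stock, he uses Proposition 4.2 with the target

$$\ell_{h_t,a}(z):=\log\big(p^z_{x_t}(a)+v_t(a)\big),\qquad a\in A_*(x_t).$$

By Lemma 3.4 this is a target, with $R$ and $\Lambda$ uniform for small $\varepsilon$ and $|\alpha-\bar\alpha|$. We take $R_*\le R_0$.

Decisions made before a block depend on the draws in its stock only through their announced cells. So, given the public history at the start of the block, these draws are independent with laws $\theta(\cdot\mid Z^i)$. Proposition 4.2 therefore applies conditionally on that history. Let $P^*$ be the ideal law of the block. For an inadequate stock, let $P^*$ be the actual law.

*Step 3: the information balance.* Under $P^*$, player 1's mixed actions are within $O(\varepsilon)$ of $\bar p_{x_t}$. In this step, the constants in $O(\cdot)$ do not depend on $\varepsilon$.

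Let $t\le\min\{\tau,n\}$. Since $G_t$ is antisymmetric in $(a,a')$, all $|G_t(k)|$ are $O(\varepsilon n)$. So is the number of earlier actions outside $B_*$. Also

$$G_t(x,a,a')=\bar D_x\big(\mathbf e_a-\mathbf e_{a'},Y_{[0,t)}(x)\big),$$

so Lemma 3.4(b) gives $|Y_{[0,t)}(x)|=O(\varepsilon n)$. By Lemma 3.6 and Azuma's inequality, outside an event of $P^*$-probability $Ce^{-cn}$,

$$n_{[0,t)}=t\bar\omega+O(\varepsilon n)\qquad\text{for all }t\le\min\{\tau,n\}.$$

For small $\varepsilon$, this estimate and (12) have two consequences.

(i) If the stock is adequate, then for all $t\le\min\{\tau,n\}$,

$$\nabla^2f_t(\bar\eta)\succeq n(\bar J+3\delta)-t\bar J-O(\varepsilon n)\succeq2\delta n.$$

(ii) If $\tau=\infty$, the next stock has Hessian $n((1+\rho)\bar I-\bar K)+O(\varepsilon n)$. By (24), it is adequate.

Replacing $p^\eta$ by $p^\zeta$ changes each term of (25) by at most $C_1|\zeta-\eta|$. Decrease $R_*$ so that $C_1|\zeta-\eta|\le\gamma$.

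With an adequate stock, (i) shows that the ideal strategy uses the default before time $T$ with probability at most $P^*(\tau\le T)+Ce^{-cn}$. Let $\iota$ and $\iota'$ be the indicators that the present and the next stock are inadequate. In both cases (25) gives

$$E^*\sum_{t<T}D_t\le C_1n|\zeta-\eta|\,\iota+Ce^{-cn}-\gamma nP^*(\tau\le T).$$

By (ii), $E^*\iota'\le P^*(\tau\le n)+Ce^{-cn}$. The variables $\sum_{t<T}D_t$ and $n\iota'$ are public and of size $O(n)$. So Proposition 4.2 yields, under the actual law,

$$E\sum_{t<T}D_t+1_{\{T=n\}}\gamma nE\iota'\le C_1n|\zeta-\eta|\,\iota+Ce^{-cn},\qquad T\le n.\tag{26}$$

*Step 4: summation.* Add (26) over the blocks, the last of which may be incomplete. Since $C_1|\zeta-\eta|\le\gamma$, the $\iota$-term of each block after the first is cancelled by the $\iota'$-term of its predecessor. This proves (23). If the first stock is adequate, its $\iota$-term vanishes as well. □

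### 5.2. An information inequality

Fix a regular pair $(\alpha,\bar\eta)$, an initial state and a strategy $\pi^1$. For $\eta$ near $\bar\eta$, let player 2 use

$$\tilde q^\eta_t:=\tilde q^\eta_{x_t}(\hat\varphi_t^\eta).$$

This is a function of the public history. Denote the resulting law by $P_\eta$, and put $\Delta_t^\eta:=|\hat\varphi_t^\eta-p^\eta_{x_t}|$. By (9),

$$E_\eta D_t\ge cE_\eta(\Delta^\eta_t)^2\ge0\qquad\text{for every }t.\tag{27}$$

**Proposition 5.4.** Suppose $\kappa_\alpha(\bar\theta)>1+\rho$, where $\rho\ge0$. There are a ball $U$ about $\bar\eta$, a unit vector $u$, a number $\beta\in\{\frac12,\frac13,\dots\}$, and $c_0,T_0>0$, all independent of $\pi^1$, with the following property. If $T\ge T_0$ and $m_T\le\rho T$, the function

$$d_T(\eta):=E_\eta\sum_{\beta T\le t<T}(\Delta_t^\eta)^2$$

satisfies

$$d_T(\eta)+d_T(\eta+\beta u/\sqrt T)\ge c_0,\qquad\eta\in U.\tag{28}$$

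P r o o f. Choose $u$ with $u^\top(\bar J+\bar K)u>(1+\rho)u^\top\bar Iu$. Put $\eta':=\eta+\beta u/\sqrt T$, and let $\theta'$ be the corresponding law. Let $H_t$ be the relative entropy of $\theta$ with respect to $\theta'$ on the partition $\mathcal P(x_t,a_t,b_t)$. Put

$$\mathcal B:=E_\eta\sum_{t<T}\mathrm{KL}(\tilde q_t^\eta\|\tilde q_t^{\eta'}).$$

By the chain rule, the relative entropy between the two laws of $h_T$ equals

$$E_\eta\sum_{t<T}\big[\mathrm{KL}(\hat\varphi^\eta_t\|\hat\varphi_t^{\eta'})+H_t\big]+\mathcal B.$$

Now adjoin to $h_T$ the $T$ disturbances and the $m_T$ private observations. Given his own information, player 1 uses the same rule under both laws. So the relative entropy for the enlarged record is $(T+m_T)\mathrm{KL}(\theta\|\theta')+\mathcal B$. The term $\mathcal B$ is finite, and the data processing inequality gives

$$E_\eta\sum_{t<T}\big[\mathrm{KL}(\hat\varphi^\eta_t\|\hat\varphi_t^{\eta'})+H_t\big]\le(1+\rho)T\,\mathrm{KL}(\theta\|\theta').\tag{29}$$

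Thus whatever player 1 learns from the opponent's actions cancels from the balance.

By Lemma 3.4(c) and Pinsker's inequality,

$$\mathrm{KL}(\tilde q_t^\eta\|\tilde q_t^{\eta'})\le C|\eta-\eta'|^2+C\,\mathrm{KL}(\hat\varphi^\eta_t\|\hat\varphi_t^{\eta'}).$$

Together with (29), this bounds the relative entropy for $h_T$ by $C\beta^2$. So the two laws of $h_T$ are within $C_2\beta$ in total variation, where $C_2$ does not depend on $\beta$ or $\pi^1$. Fix $\beta$ so small that

$$(1-C_2\beta)(1-\beta)\,u^\top(\bar J+\bar K)u>(1+\rho)\,u^\top\bar Iu.\tag{30}$$

Suppose that no choice of $U,c_0,T_0$ works. Then there is a sequence of strategies, horizons $T\to\infty$ and points $\eta\to\bar\eta$ along which $d_T(\eta)+d_T(\eta')\to0$. Let $W:=[\beta T,T)$. By Markov's inequality and the total variation bound, there are $\varepsilon_T\to0$ such that the public event

$$\mathcal E:=\Big\{\sum_{t\in W}(\Delta^\eta_t)^2\le\varepsilon_T,\quad\sum_{t\in W}(\Delta_t^{\eta'})^2\le\varepsilon_T\Big\}$$

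has $P_\eta(\mathcal E)\ge1-C_2\beta-o(1)$.

Since $|\tilde q^\eta_t-\bar q_{x_t}|\le C(\Delta^\eta_t+|\eta-\bar\eta|)$, the martingale variance bound gives $E_\eta|Y_W(x)|=o(T)$. By Lemma 3.6, $n_W/T\to(1-\beta)\bar\omega$ in $P_\eta$-probability.

Put $\|v\|_x^2:=\sum_{a\in A_*(x)}v_a^2/\bar p_x(a)$. On $\mathcal E$, both averaged strategies are within $o(1)$ of $\bar p_{x_t}$, uniformly on $W$. Write relative entropy as a sum of the nonnegative terms $y\log(y/y')-y+y'$, and discard the actions outside $A_*$. Taylor's formula then gives

$$\mathrm{KL}(\hat\varphi^\eta_t\|\hat\varphi_t^{\eta'})\ge\big(\tfrac12-o(1)\big)\|\hat\varphi^\eta_t-\hat\varphi^{\eta'}_t\|^2_{x_t}.$$

By Minkowski's inequality, still on $\mathcal E$,

$$\Big(\sum_{t\in W}\|\hat\varphi^\eta_t-\hat\varphi^{\eta'}_t\|_{x_t}^2\Big)^{1/2}\ge\Big(\sum_{t\in W}\|p^\eta_{x_t}-p^{\eta'}_{x_t}\|^2_{x_t}\Big)^{1/2}-o(1).$$

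By the convergence of the frequencies, the sum on the right tends in probability to $\beta^2(1-\beta)u^\top\bar Ju$. Likewise $\sum_{t\in W}H_t$ tends to $\frac12\beta^2(1-\beta)u^\top\bar Ku$.

All terms on the left of (29) are nonnegative. So the lower limit of that side is at least

$$\tfrac12\beta^2(1-C_2\beta)(1-\beta)\,u^\top(\bar J+\bar K)u.$$

The right side of (29) tends to $\frac12\beta^2(1+\rho)u^\top\bar Iu$. This contradicts (30). □

### 5.3. Proof of Theorem 5.1

(a) The set $\mathcal U:=\{\theta\in\Theta_1:\kappa_1(\theta)<1+\rho\}$ is open. Apply Proposition 5.3 with $\bar\alpha=1$ at each of its points. Choose balls $U_i,U_i'$ as in Remark 4.3, with associated constants $C_i,c_i$. Put $n_k:=\lceil2^{k/4}\rceil$. Choose $k_i$ so that, for $k\ge k_i$, the radius of $U_i'$ exceeds $2^{-k/3}$ and

$$C_i\big(n_k2^{-k/3}+2^ke^{-c_in_k}\big)\le k^{-2}.$$

Epoch $k$ consists of the stages $2^k\le t<2^{k+1}$. At its start, player 1 computes the empirical law $\zeta_k$ of the past disturbances. He selects the first $i$ with $k_i\le k$ and $\zeta_k\in U'_i$. He then starts the corresponding local strategy, with $\zeta=\zeta_k$, block length $n_k$ and an empty first stock. This is feasible, because at least $\lfloor\rho n_k\rfloor$ private observations arrive during each block. If there is no such $i$, he plays optimal mixed actions of the games (5) for $(1,\zeta_k)$. If $\zeta_k\notin\Theta$, and at stage $0$, he plays arbitrarily.

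Fix $\theta\in\Theta$. By (22), the event $\{|\zeta_k-\eta|\le2^{-k/3}\}$ fails with probability at most $C\exp(-c2^{k/3})$. These failures contribute a bounded amount to $E\sum_{t<T}D_t$.

Suppose the event holds, and condition on the entire past at the start of the epoch. If an index $i$ is selected, then $\theta\in U_i$. By (23), every initial segment of the epoch contributes at most $k^{-2}$. If no index is selected, Lemma 3.2 shows that the contribution per stage is at most $o(1)$ as $k\to\infty$. By (6), $\mathcal R_T=o(T)$.

If $\theta\in\mathcal U$, then for all large $k$ an index is selected whenever the event holds. The contributions are then summable, and (6) shows that $\mathcal R_T$ is bounded.

(b) Apply Proposition 5.4 with $\alpha=1$, and take $T_i:=\beta^{-i}$. The intervals $[\beta T_i,T_i)$ are disjoint. By (6) and (27),

$$\mathcal R_{T_N}(\theta,\pi^1)\ge c\sum_{i=1}^Nd_{T_i}(\eta)-C.$$

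Since $\log T_N=N\log(1/\beta)$, inequality (28) and Lemma 3.7 prove the assertion almost everywhere in $U$. Countably many such balls cover $\{\theta\in\Theta_1:\kappa_1(\theta)>1+\rho\}$. □

### 5.4. Proof of Theorem 5.2

(a) Choose $\varepsilon'>0$ with $(1-3\varepsilon')/(1+2\varepsilon')\ge1-\varepsilon$. At each $\bar\theta\in\Theta_1$ with $\kappa_1(\bar\theta)>1$, apply Proposition 5.3 with $\bar\alpha=1$ and $\rho=(1+\varepsilon')(\kappa_1(\bar\theta)-1)$. Shrink the ball so that $\rho\le(1+2\varepsilon')(\kappa_1(\theta)-1)$ throughout it.

Use $\lceil\varepsilon'n\rceil$ observations to compute $\zeta$ and to select a ball $U_i$, as in Remark 4.3. Let $\rho_i$ be its rate. If no ball is selected, or if $\alpha$ is outside the range allowed for that ball, play arbitrarily. Otherwise run the local strategy with block length $\lfloor\varepsilon'n/(2+\rho_i)\rfloor$, supplying its first stock from the sample. For large $n$, the remaining observations suffice for

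$$T_i:=\lfloor(1-3\varepsilon')n/\rho_i\rfloor$$

stages. Afterwards play arbitrarily.

If $\theta\in U_i$, then by Proposition 5.3 all partial sums $E\sum_{t<T}D_t$ with $T\le T_i$ are at most $Ce^{-cn}$. The discounted sum $E\sum_{t<T_i}\alpha^tD_t$ is a convex combination of these partial sums, so it obeys the same bound.

For fixed $\theta$, only finitely many indices occur outside the exceptional event of Remark 4.3. So, for all $\alpha$ close to $1$, (6) gives

$$\mathcal L_\alpha(\theta,\pi^{1,n,\alpha})\le\frac C{1-\alpha}\Big(e^{-cn}+\alpha^{(1-\varepsilon)n/(\kappa_1(\theta)-1)}\Big),$$

where $C,c$ do not depend on $\alpha$. When $\alpha$ is close enough to $1$, the second term dominates.

(b) Let $\rho>0$ be rational. Apply Proposition 5.4 at a point where $\kappa_\alpha>1+\rho$, with the strategy $\pi^{1,n}$ and the horizon $T_n:=\lceil n/\rho\rceil$. By (6) and (27),

$$\mathcal L_\alpha(\theta,\pi^{1,n})\ge c\,\alpha^{T_n}d_{T_n}(\eta).$$

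By Lemma 3.7, $\limsup_nd_{T_n}>0$ almost everywhere in $U$. A countable covering shows that $\limsup_nn^{-1}\log\mathcal L_\alpha\ge\rho^{-1}\log\alpha$ almost everywhere on $\{\theta\in\Theta_\alpha:\kappa_\alpha(\theta)>1+\rho\}$. Let $\rho\uparrow\kappa_\alpha(\theta)-1$ through the rationals. □

## 6. CONCLUDING REMARKS

The threshold is already visible in a search game with one state. Player 2 hides at one of two sites, and player 1 inspects one of them. A capture pays $1$. At site 2 the hider is always found when inspected. At site 1 he is found only if $\xi_t=1$, which has unknown probability $\vartheta$. The mean payoff matrix is $\operatorname{diag}(\vartheta,1)$, and $p=q=(1,\vartheta)/(1+\vartheta)$. Hence

$$\frac JI=\frac{1-\vartheta}{(1+\vartheta)^2}.$$

If the disturbances are public, this is the critical private sampling rate. At $\vartheta=1/2$ it equals $2/9$, so two private observations pay for nine stages.

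Suppose instead that the hider sees only actions and captures. He then learns $\xi_t$ only when both players choose site 1. So $K/I=(1+\vartheta)^{-2}$ and

$$\kappa_1=\frac{2-\vartheta}{(1+\vartheta)^2}.$$

With no additional sample, the searcher can keep his regret bounded for every $\vartheta>(\sqrt{13}-3)/2\approx0.303$. Each of his strategies has unbounded regret at almost every smaller $\vartheta$.

Rule (20) has a simple interpretation. The saddle point $y_N$ in (19) maximizes $N\cdot y-f_t(y)$ near $\bar\eta$. Up to a constant, this is the log-likelihood of the stock *minus* the log-likelihood of the player's own past actions. He thus treats what he has disclosed as negative data. This offsets the correlation between actions that repeated use of one estimate would create.

Our results have several limits. Unlike [9], they concern finite models. Their constants depend on $\theta$, so they do not improve worst-case rates such as those of [19]. The lower bounds must allow an exceptional set, since a strategy may be tailored to a particular law. We make no claim about the cost of computing (20). Finally, we do not settle the critical case $\kappa_1(\theta)=1+\rho$, nor the threshold when optimal mixed actions are not unique.
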